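\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}

\begin{document}

\title{A Two-Point Proof of the Verification of Reflecting Barriers\\ in Robust Ergodic Control with Negative Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the long-run regulation of a jump-diffusion whose drift and jump intensity are known only up to an interval. For constant drift, negative jumps and a convex running cost that is strictly convex between the barriers, Azze, D'Auria and Ferrari proved that a solution of their smooth-fit system yields an optimal reflecting policy, provided that its derivative is positive at the two points where the worst-case model switches.

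We give a shorter proof, which compares the equation at the two points between which the solution decreases most. The resulting inequality gives the convexity of the candidate potential and the Hamilton--Jacobi--Bellman inequality on both sides of the inaction region.

The argument does not need the positivity hypothesis, and it uses one derivative less of the solution and of the cost. Like the original theorem, it takes a solution of the smooth-fit system as given.
\end{abstract}

\begin{flushleft}\small
\textbf{Keywords:} singular stochastic control, ergodic control, model uncertainty, jump-diffusion, free-boundary problems, two-point maximum principle\\[4pt]
\textbf{OR/MS Classification:} Dynamic programming/optimal control, Stochastic models\\[4pt]
\textbf{AMS 2020 Subject Classification:} 93E20, 35B50, 35R35, 45J05
\end{flushleft}

\section{Introduction}

An inventory or a cash reserve is often managed by leaving it alone while it stays in a band and correcting it at the edges. When corrections are charged in proportion to their size, the choice of the band is a singular stochastic control problem. Its theory goes back to \citet{BC} and \citet{HT}. For the long-run average criterion, see \citet{Taksar} and, for two-sided control of diffusions, \citet{KXYZ} and \citet{CMO}.

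Two further features matter in applications: the state may jump, and the model may be misspecified. Without ambiguity, \citet{BY} treat discounted two-sided control of L\'evy processes with one-sided jumps by means of scale functions. \citet{MO} treat discounted and ergodic problems for L\'evy processes, and obtain the convexity of the discounted value from a Dynkin game. Without jumps, \citet{CHS} solve an ergodic harvesting problem under ambiguity.

\citet{ADF} combine the two features. In their model an adversary distorts the drift and the jump intensity as functions of the state. For constant drift and negative jumps, they propose a candidate $H$ for the derivative of the potential function. It solves a linear integro-differential equation between two barriers, with coefficients that switch at two thresholds. Their main result (Theorem~2 there, combined with the verification result in Theorem~1) is that, for a convex cost, this candidate solves the nonlinear Hamilton--Jacobi--Bellman (HJB) equation and hence the control problem.

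Their proof, the only one we know of, has six steps. The equation for $H$ is differentiated, and a maximum principle is applied to $H'$. This calls for a $C^2$ cost and a piecewise $C^3$ candidate. It also calls for the hypothesis that $H'>0$ at the two thresholds, where the differentiated equation is unavailable. Each barrier is then located relative to the minimizer of the cost, and the two outer half-lines are treated by separate computations.

The contribution of this paper is to replace these arguments by one inequality. We keep constant drift and negative jumps, and assume that the cost is $C^1$, convex, and strictly convex between the barriers. We work with the equation for $H$ itself, at a pair $p<q$ that maximizes $H(p)-H(q)$. Since $H'$ vanishes at both points, the discontinuous drift disappears. Since the jumps are negative, the discontinuous intensity enters with a favorable sign. Inside the band, the inequality shows that no such pair exists, so $H$ is increasing. Outside the band, it is the monotonicity that the HJB inequality requires. The hypothesis at the thresholds is not used, and the same proof covers an intensity threshold lying beyond the upper barrier. We do not address the existence of the candidate, which the original theorem also assumes.

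The model, the candidate, and the use of the HJB residual and of one-sided expansions at the barriers are taken from \citet{ADF}. The device of doubling the variable is classical. It is due to \citet{Kruzhkov} for gradient estimates (see also \citealp{AC}), and is closely related to the sliding method of \citet{BN}, used for nonlocal equations by \citet{WC}. Applying the same jump at both points is standard in comparison proofs for integro-differential equations; see \citet{BI}. What we add is the observation that this device handles the switching coefficients and all three regions at once.

Section~\ref{sec:model} describes the dynamics. Section~\ref{sec:problem} states the control problem and the verification theorem. Section~\ref{sec:negative} contains the new proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} supplies the standard verification argument and some complements, so that no result of \citet{ADF} is assumed.

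\section{The regulated system under ambiguity}\label{sec:model}

On a filtered probability space satisfying the usual conditions, with reference measure $\Prob^0$, let $B$ be a Brownian motion. Let $Z_t=\sum_{i=1}^{N_t}Y_i$ be an independent compound Poisson process of rate $r>0$, whose jumps have distribution function $F$ and satisfy $\E[|Y|]<\infty$. Fix $\sigma>0$ and a Lipschitz function $b$. A control is a pair $(U,D)$ of adapted, nondecreasing, c\`adl\`ag processes with $U_{0-}=D_{0-}=0$. The associated state $X=X^{U,D}$ solves
\begin{equation}\label{eq:state}
\rmd X_t=\bigl(b(X_{t-})-r\E[Y]\bigr)\rmd t+\sigma\,\rmd B_t+\rmd Z_t+\rmd U_t-\rmd D_t,\qquad X_{0-}=x.
\end{equation}

Given $\delta\ge0$ and $0\le\varepsilon<1$, let $\Lambda$ be the set of pairs $(\kappa,\lambda)$ of Borel functions on $\R$ with
\[
|\kappa|\le\delta,\qquad r(1-\varepsilon)\le\lambda\le r(1+\varepsilon).
\]
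Writing $\kappa_s=\kappa(X_{s-})$ and $\lambda_s=\lambda(X_{s-})$, each pair defines on $\mathcal F_t$ a probability $\Prob_x^{\kappa,\lambda}$ with density
\[
\exp\left(\int_0^t\kappa_s\,\rmd B_s-\frac12\int_0^t\kappa_s^2\,\rmd s+\int_0^t\ln\frac{\lambda_s}{r}\,\rmd N_s-\int_0^t(\lambda_s-r)\,\rmd s\right).
\]
By Girsanov's theorem \citep[Chapter~1]{OS}, under this measure $B^\kappa=B-\int_0^\cdot\kappa_s\,\rmd s$ is a Brownian motion, and the jumps have compensator $\lambda_t\,\rmd t\,\rmd F(y)$. The generator in the absence of control is
\begin{equation}\label{eq:generator}
\LL^{\kappa,\lambda}f=\tfrac12\sigma^2f''+\bigl(b+\sigma\kappa-r\E[Y]\bigr)f'+\lambda\,\Psi f,
\qquad (\Psi f)(x):=\E[f(x+Y)]-f(x).
\end{equation}

\section{The control problem, the HJB equation, and a verification theorem}\label{sec:problem}

\subsection{The control problem}

Let $c:\R\to\R$ be a measurable running cost, and let $c_U,c_D>0$ be the unit costs of intervention. Set
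\[
C_T:=\int_0^Tc(X_t)\,\rmd t+c_UU_T+c_DD_T,\qquad
J_x(U,D,\kappa,\lambda):=\limsup_{T\to\infty}\frac1T\,\E_x^{\kappa,\lambda}[C_T].
\]
The admissible class $\cA$ consists of the controls such that, for every $(\kappa,\lambda)\in\Lambda$,
\begin{equation}\label{eq:admissible}
\E_x^{\kappa,\lambda}\left[\int_0^T|c(X_t)|\,\rmd t\right]<\infty\ \text{ for all }T,
\qquad \lim_{T\to\infty}\frac1T\,\E_x^{\kappa,\lambda}[|X_T|]=0.
\end{equation}
The controller minimizes $\sup_{\Lambda}J_x$ over $\cA$.

For $\xl<\xu$, there is a unique control $(U^*,D^*)$ that keeps $X_t\in[\xl,\xu]$ for all $t\geq 0$ and satisfies
\begin{equation}\label{eq:skorokhod}
\int_{[0,\infty)}(X_t-\xl)\,\rmd U^*_t=\int_{[0,\infty)}(\xu-X_t)\,\rmd D^*_t=0;
\end{equation}
see \citet{SW}. We call it the reflection at $\xl$ and $\xu$.

\subsection{The HJB equation and its verification}

Maximizing \eqref{eq:generator} pointwise over $\Lambda$ gives the nonlinear operator
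\begin{equation}\label{eq:G}
\GG V:=\tfrac12\sigma^2V''+\bigl(b-r\E[Y]\bigr)V'+\sigma\delta|V'|+r\,\Psi V+\varepsilon r|\Psi V|.
\end{equation}
We say that $(\kappa,\lambda)\in\Lambda$ is \emph{maximizing for $V$} if $\LL^{\kappa,\lambda}V=\GG V$ on $\R$. One such pair is
\begin{equation}\label{eq:bang}
\kappa=\begin{cases}\delta,&V'\ge0,\\-\delta,&V'<0,\end{cases}
\qquad
\lambda=\begin{cases}r(1+\varepsilon),&\Psi V\ge0,\\r(1-\varepsilon),&\Psi V<0.\end{cases}
\end{equation}
The free-boundary form of the HJB equation asks for $V\in C^2(\R)$, $\gamma\in\R$ and $\xl<\xu$ such that
\begin{subequations}\label{eq:FBP}
\begin{alignat}{2}
\GG V+c&=\gamma&\qquad&\text{on }[\xl,\xu],\label{eq:FBP-in}\\
\GG V+c&\ge\gamma&&\text{outside }[\xl,\xu],\label{eq:FBP-out}\\
-c_U\le V'&\le c_D&&\text{on }(\xl,\xu),\label{eq:FBP-grad}\\
V'&=-c_U&&\text{on }(-\infty,\xl],\label{eq:FBP-low}\\
V'&=c_D&&\text{on }[\xu,\infty).\label{eq:FBP-up}
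\end{alignat}
\end{subequations}

\begin{theorem}[Verification]\label{thm:verification}
Let $(V,\gamma,\xl,\xu)$ solve \eqref{eq:FBP}. Let $(U^*,D^*)$ be the reflection at $\xl$ and $\xu$, and let $(\kappa^*,\lambda^*)$ be maximizing for $V$, for instance \eqref{eq:bang}. Then $(U^*,D^*)\in\cA$ and, for every $x\in\R$,
\begin{equation}\label{eq:value}
\gamma=\inf_{\cA}\sup_{\Lambda}J_x=\sup_{\Lambda}\inf_{\cA}J_x=J_x(U^*,D^*,\kappa^*,\lambda^*).
\end{equation}
\end{theorem}

This is Theorem~1 of \citet{ADF}. The usual argument by It\^o's formula is recalled in Appendix~\ref{app:verification}.

\section{Optimality of the candidate: negative jumps}\label{sec:negative}

\subsection{The candidate solution}

\begin{assumption}[Negative jumps]\label{asm:jumps}
$Y\le0$ almost surely, and $\Prob(Y<0)>0$.
\end{assumption}

\begin{assumption}[Constant drift]\label{asm:drift}
The function $b$ is constant.
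\end{assumption}

Take barriers and thresholds with $\xl<x^\kappa<\xu$ and $x^\kappa<x^\lambda$, and write $I:=[\xl,\xu]$. We allow both $x^\lambda<\xu$ and $x^\lambda\ge\xu$, which are Regimes~1 and~2 of \citet{ADF}. Define
\begin{equation}\label{eq:thresholds}
\kappa^*(x):=\begin{cases}\delta,&x\ge x^\kappa,\\-\delta,&x<x^\kappa,\end{cases}
\qquad
\lambda^*(x):=\begin{cases}r(1+\varepsilon),&x\le x^\lambda,\\r(1-\varepsilon),&x>x^\lambda,\end{cases}
\end{equation}
and $a^*:=b+\sigma\kappa^*-r\E[Y]$.

\begin{assumption}[Convex cost]\label{asm:cost}
The function $c$ is $C^1$ and convex on $\R$, and strictly convex on $I$.
\end{assumption}

A \emph{candidate} is a function $H\in C^1(\R)$ that is $C^2$ on $I_0:=(\xl,\xu)\setminus\{x^\kappa,x^\lambda\}$ and solves the smooth-fit system
\begin{subequations}\label{eq:candidate}
\begin{gather}
\tfrac12\sigma^2H''+a^*H'+\lambda^*\,\Psi H+c'=0\quad\text{on }I_0,\label{eq:cand-IDE}\\
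H=-c_U\ \text{ on }(-\infty,\xl],\qquad H=c_D\ \text{ on }[\xu,\infty),\label{eq:cand-flat}\\
H(x^\kappa)=0,\qquad(\JJ H)(x^\lambda)=0,\label{eq:cand-switch}
\end{gather}
\end{subequations}
where $(\JJ H)(x):=\int_{-\infty}^0H(x+y)F(y)\,\rmd y$. Let $V_*$ be a primitive of $H$, and put
\begin{equation}\label{eq:gamma}
\gamma_*:=c(\xl)+c_U\bigl(\delta\sigma-b-\varepsilon r\E[Y]\bigr).
\end{equation}
Since $H$ is bounded, Fubini's theorem and dominated convergence give
\begin{equation}\label{eq:PsiV}
(\Psi V_*)(x)=-\E\left[\int_Y^0H(x+y)\,\rmd y\right]=-(\JJ H)(x),\qquad(\Psi V_*)'=\Psi H.
\end{equation}

\subsection{A two-point inequality and the verification of the candidate}

Call $(p,q)$ an \emph{extremal pair} if $p<q$ and
\begin{equation}\label{eq:extremal}
H(u)-H(v)\le H(p)-H(q)\qquad\text{for all real }u\le v.
\end{equation}
We compare the values at $p$ and $q$ of the function
\[
g:=c'+\lambda^*\,\Psi H,
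\]
which is left-continuous on $\R$ and continuous at $\xl$.

\begin{lemma}[Two-point inequality]\label{lm:two-point}
Let Assumptions \ref{asm:jumps}--\ref{asm:cost} hold, let $H$ be a candidate, and let $(p,q)$ be an extremal pair. Then
\begin{equation}\label{eq:two-point}
g(q)-g(p)\ge c'(q)-c'(p).
\end{equation}
Moreover, $g(p)\ge0$ if $p\in I$, and $g(q)\le0$ if $q\in I$.
\end{lemma}

\begin{proof}
Taking $v=q$ in \eqref{eq:extremal} shows that $p$ maximizes $H$ on $(-\infty,q]$. Taking $u=p$ shows that $q$ minimizes $H$ on $[p,\infty)$. In particular $\Psi H(p)\le0$, because $Y\le0$. Taking $(u,v)=(p+Y,q+Y)$ and averaging gives $\Psi H(p)\le\Psi H(q)$. As $\lambda^*(p)\ge\lambda^*(q)>0$, we obtain
\[
\lambda^*(p)\,\Psi H(p)\le\lambda^*(q)\,\Psi H(p)\le\lambda^*(q)\,\Psi H(q),
\]
which is \eqref{eq:two-point}.

Now let $z\in I$ satisfy $H'(z)=0$. Let $x\to z$ from the left if $z>\xl$, and from the right if $z=\xl$. By \eqref{eq:cand-IDE}, $\frac12\sigma^2H''(x)=-a^*(x)H'(x)-g(x)\to-g(z)$, so that
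\begin{equation}\label{eq:taylor}
H(x)-H(z)=-\sigma^{-2}g(z)(x-z)^2+o\bigl((x-z)^2\bigr).
\end{equation}
Hence $g\ge0$ at every local maximum of $H$ that lies in $I$, and $g\le0$ at every local minimum that lies in $I$.
\end{proof}

\begin{theorem}[Optimality of the candidate]\label{thm:main}
Let Assumptions \ref{asm:jumps}--\ref{asm:cost} hold, and let $H$ be a candidate. Then $H$ is strictly increasing on $I$, the pair \eqref{eq:thresholds} is maximizing for $V_*$, and $(V_*,\gamma_*,\xl,\xu)$ solves the free-boundary problem \eqref{eq:FBP}. Consequently, \eqref{eq:value} holds with $\gamma=\gamma_*$, the reflection at $\xl$ and $\xu$, and the distortions \eqref{eq:thresholds}.
\end{theorem}

\begin{proof}
We proceed in three steps.

\smallskip
\noindent\textbf{Step 1. $H$ is strictly increasing on $I$.}
Suppose not. Then the maximum of $H(u)-H(v)$ over $u\le v$ in $I$ is attained at some pair $p<q$. (If the maximum is zero, take any $p<q$ in $I$ with $H(p)=H(q)$.) Since $H$ is constant on each side of $I$, this pair is extremal. Lemma~\ref{lm:two-point} and strict convexity give the contradiction
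\[
0\ge g(q)-g(p)\ge c'(q)-c'(p)>0.
\]
With \eqref{eq:cand-flat}, it follows that $H$ is nondecreasing on $\R$ and that \eqref{eq:FBP-grad}--\eqref{eq:FBP-up} hold.

\smallskip
\noindent\textbf{Step 2. The distortions are maximizing.}
The function $V_*'=H$ is nondecreasing and vanishes at $x^\kappa$, so $\kappa^*V_*'=\delta|V_*'|$. By \eqref{eq:PsiV}, $\Psi V_*$ has derivative $\Psi H\le0$ and vanishes at $x^\lambda$, so $(\lambda^*-r)\Psi V_*=\varepsilon r|\Psi V_*|$. Thus $\LL^{\kappa^*,\lambda^*}V_*=\GG V_*$.

\smallskip
\noindent\textbf{Step 3. The HJB relations.}
By \eqref{eq:G}, the residual $\cR:=\GG V_*+c-\gamma_*$ is continuous. At $\xl$ we have $V_*''=0$, $V_*'=-c_U$ and $\Psi V_*=-c_U\E[Y]\geq 0$, so \eqref{eq:gamma} says that $\cR(\xl)=0$. Away from the four points $\xl,x^\kappa,x^\lambda,\xu$, the coefficients $a^*$ and $\lambda^*$ are locally constant, and Step~2 gives
\[
\cR'=\tfrac12\sigma^2H''+a^*H'+g=\begin{cases}0&\text{in }I,\\ g&\text{outside }I.\end{cases}
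\]
Hence $\cR=0$ on $I$. Because $H$ is nondecreasing, any two distinct points at which it takes the same value form an extremal pair. Applying Lemma~\ref{lm:two-point} to $(x,\xl)$ and to $(\xu,x)$, and using that $c'$ is nondecreasing, we get
\begin{equation}\label{eq:outer}
g(x)\le g(\xl)\le0\quad\text{for }x<\xl,\qquad g(x)\ge g(\xu)\ge0\quad\text{for }x>\xu.
\end{equation}
So $\cR\ge0$ outside $I$, which completes \eqref{eq:FBP}. The last assertion follows from Theorem~\ref{thm:verification}.
\end{proof}

\begin{remark}
Theorem~2 of \citet{ADF} is the case of Theorem~\ref{thm:main} in which, in addition, $x^\lambda<\xu$, $H$ is $C^3$ on $I_0$, $c$ is $C^2$ with its unique minimum at $0$, and $H'(x^\kappa),H'(x^\lambda)>0$. The last condition is their Assumption~4.
\end{remark}

\subsection{Further properties of the candidate}

The following facts are not needed for Theorem~\ref{thm:main}. They recover the by-products of the original proof, and the first shows that Assumption~4 of \citet{ADF} holds automatically.

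\begin{proposition}\label{pr:further}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}[label=(\roman*)]
\item $H'>0$ on $(\xl,\xu)$;
\item the pair \eqref{eq:thresholds} coincides with the pair \eqref{eq:bang} for $V=V_*$;
\item $c'(\xl)\le0<c'(\xu)$, so that $\xl\le0<\xu$ if $c$ has its unique minimum at $0$.
\end{enumerate}
\end{proposition}

The proof can be found in Appendix~\ref{app:further}.

\section{Concluding remarks}\label{sec:conclusion}

For constant drift, negative jumps and a $C^1$ convex cost that is strictly convex on the band, every solution of the smooth-fit system \eqref{eq:candidate} solves the robust ergodic problem. Once such a solution has been found, no sign or convexity condition on it remains to be checked.

The two-point inequality uses the sign of the jumps only to get $\Psi H(p)\le0$, which allows the larger intensity at $p$ to be replaced by the smaller one at $q$. With jumps of both signs this step is no longer available, and we make no claim about that case.

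\appendix
\section{Remaining proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:verification}}\label{app:verification}

Fix a control $(U,D)$ and $(\kappa,\lambda)\in\Lambda$. Let $U^c,D^c$ be the continuous parts of $U,D$, and let $\widehat X_t:=X_t-\Delta U_t+\Delta D_t=X_{t-}+\Delta Z_t$. It\^o's formula for $C^2$ functions of a semimartingale \citep[Theorem~II.32]{Protter}, applied to $V(X)$ under $\Prob_x^{\kappa,\lambda}$, gives the pathwise identity
\begin{equation}\label{eq:ito}
C_T-\gamma T=V(x)-V(X_T)+M_T+\int_0^T\bigl(\LL^{\kappa,\lambda}V+c-\gamma\bigr)(X_t)\,\rmd t+A_T,
\end{equation}
where
\begin{align*}
M_T&:=\sigma\int_0^TV'(X_{t-})\,\rmd B_t^\kappa+\sum_{0<t\le T}\bigl(V(\widehat X_t)-V(X_{t-})\bigr)-\int_0^T(\lambda\,\Psi V)(X_t)\,\rmd t,\\
A_T&:=\int_0^T\bigl(c_U+V'(X_t)\bigr)\rmd U_t^c+\int_0^T\bigl(c_D-V'(X_t)\bigr)\rmd D_t^c\\
&\qquad+\sum_{0\le t\le T}\bigl(V(X_t)-V(\widehat X_t)+c_U\Delta U_t+c_D\Delta D_t\bigr).
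\end{align*}
Since $V'$ and $\lambda$ are bounded and $\E[|Y|]<\infty$, the process $M$ is a martingale with mean zero. Since $-c_U\le V'\le c_D$, every term of $A_T$ is nonnegative. Since $V$ is Lipschitz, \eqref{eq:admissible} gives $T^{-1}\E_x^{\kappa,\lambda}[|V(X_T)|]\to0$ for controls in $\cA$.

\begin{itemize}[label=$\triangleright$]
\item \emph{Lower bound.} Take $(U,D)\in\cA$ and $(\kappa,\lambda)=(\kappa^*,\lambda^*)$. The integrand in \eqref{eq:ito} equals $\GG V+c-\gamma\ge0$. Hence $C_T-\gamma T\ge V(x)-V(X_T)+M_T$. Taking expectations, dividing by $T$ and letting $T\to\infty$ gives $J_x(U,D,\kappa^*,\lambda^*)\ge\gamma$.

\item \emph{Upper bound.} Take $(U,D)=(U^*,D^*)$ and any $(\kappa,\lambda)$. The state remains in $[\xl,\xu]$, where $c=\gamma-\GG V$ is bounded, so $(U^*,D^*)\in\cA$. The integrand in \eqref{eq:ito} is at most $\GG V+c-\gamma=0$. By \eqref{eq:skorokhod}, $U^*$ increases only when $X_t=\xl$, and $D^*$ only when $X_t=\xu$. Thus $U^*$ acts only within $(-\infty,\xl]$, where $V'=-c_U$, and $D^*$ only within $[\xu,\infty)$, where $V'=c_D$. Therefore $A_T=0$ and $C_T-\gamma T\le V(x)-V(X_T)+M_T$, which gives $J_x(U^*,D^*,\kappa,\lambda)\le\gamma$.
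\end{itemize}
The two bounds say that $(U^*,D^*;\kappa^*,\lambda^*)$ is a saddle point of $J_x$ with value $\gamma$, which implies \eqref{eq:value}.\qed

\subsection{Proof of Proposition \ref{pr:further}}\label{app:further}

(i) Suppose that $H'(z)=0$ at some $z\in(\xl,\xu)$. As $H$ is increasing, \eqref{eq:taylor} gives $g(z)\ge0$. For $x>z$, monotonicity also gives $\Psi H(x)\ge\Psi H(z)-(H(x)-H(z))$. Since $\Psi H(z)\le0$, $0<\lambda^*(x)\le\lambda^*(z)\le2r$ and $c'(x)\ge c'(z)$, it follows that $g(x)\ge-2r(H(x)-H(z))$. By \eqref{eq:cand-IDE}, the continuous nonnegative function $\varphi:=H'+H-H(z)$ then satisfies $\varphi'\le K\varphi$ on $(z,\xu)\cap I_0$, for some constant $K$. As $\varphi(z)=0$, it vanishes on $[z,\xu]$. This contradicts the strict monotonicity of $H$.

\smallskip
(ii) For $\kappa^*$, this is immediate from strict monotonicity. For $\lambda^*$, recall that $\Psi V_*$ is nonincreasing and vanishes at $x^\lambda$, so it suffices to show that $\Psi H(x^\lambda)<0$. Otherwise $H$ is almost surely constant on $[x^\lambda+Y,x^\lambda]$. Then \eqref{eq:PsiV} gives $0=\Psi V_*(x^\lambda)=H(x^\lambda)\E[Y]$, which is impossible because $H(x^\lambda)>0>\E[Y]$.

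\smallskip
(iii) Use \eqref{eq:outer} together with $\Psi H(\xl)=0$ and $\Psi H(\xu)<0$.\qed

\end{document}
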